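# History Generation under Uniformly Random Play: Trick-Taking Rules and Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Search in trick-taking card games starts from deals sampled according to a public belief state. Solinas et al. (2023) constructed one consistent deal by maximum flow, gave a Markov chain that converges to the correct distribution, and left rapid mixing open. We show that these results cannot be strengthened to efficient generation, even when every player picks a legal card uniformly at random.

We classify the sixteen games obtained by adding any subset of four traditional rules to the obligation to follow suit. When the numbers of players, suits and ranks grow, two of these games admit polynomial-time approximate generation under uniform play. The other fourteen do not, unless NP = RP. Oh Hell is on the easy side, while Hearts and Spades are on the hard side. Eight games remain hard with a single suit. All sixteen are easy for a fixed number of players, but a simple non-uniform policy makes two-player Oh Hell hard as the deck grows. Finally, under uniform play, the Markov chain needs more than $(d-1)!/20$ transitions from every start on a $d$-player Oh Hell state with $d!$ histories. All lower bounds concern worst-case public states.

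## 1 Introduction

A program that searches in a card game must first guess where the unseen cards are. Its guesses should respect the rules, and they should be weighted by how well they explain the observed play. Solinas et al. (2023) call the first task *construction* and the second *generation*. For trick-taking card games (TTCGs) and policies with full support, they solve construction in polynomial time. For generation they propose the *TTCG Gibbs sampler*, report experiments suggesting that it mixes rapidly, and ask for a proof.

Some restriction on the policy is to be expected, since an arbitrary policy could test whether its hand solves a hard problem. The natural first case is therefore the uniform policy, which does no such computation. Its beliefs are still not uniform: a card is more likely to have been played if its owner had few legal alternatives. Bridge players know this as the principle of *restricted choice*.

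We show that restricted choice alone can make generation intractable, and that small differences in the rules decide whether it does. Forbidding heart leads until hearts are broken is enough. In our hard instances every distribution of the unseen cards is legal, so construction amounts to shuffling. Yet it is NP-hard to estimate, within $1/10$, the probability that a given player holds a given card. We give a complete classification for four traditional rules, including the cases with a fixed number of players or suits. We then answer the mixing question in the negative, in a game where polynomial-time generation is possible by other means.

## 2 Background

### 2.1 Trick-Taking Card Games

The deck has suits $0,1,\dots,m$, each with $n$ ranks, for a total of $D=(m+1)n$ cards. Suit $0$ is **trumps** and the others are **plain**. Hands of equal size are dealt uniformly at random to $N$ players. Any undealt cards lie face up or in a face-down stock.

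In each trick the leader plays a card, and the others play in seat order. The highest trump wins or, if there is none, the highest card of the suit led. The winner leads next. A player who holds the suit led must follow suit, and play is otherwise free. We modify this by a **rule set** $\mathcal R\subseteq\{\mathsf T,\mathsf B,\mathsf F,\mathsf H\}$ (see Parlett (2008) for the games named).

- **$\mathsf T$ (must trump).** A player who cannot follow suit must play a trump if possible, as in Tarock.
- **$\mathsf B$ (breaking).** Until a trump has been played, the leader must lead a plain card if possible, as in Spades. Hearts has this rule for the heart suit.
- **$\mathsf F$ (free trumping).** When a plain suit is led, every trump is also legal, as in All Fours.
- **$\mathsf H$ (must head).** A player who follows suit must, if possible, beat all cards of that suit already in the trick, as in Écarté.

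Oh Hell has $\mathcal R=\emptyset$. We omit bids, since uniformly random bids reveal nothing about the hands. The opening leader may be any player, since seats can be renamed cyclically.

### 2.2 Uniform Play and the Joint Range

A **public state** $S$ lists the face-up cards and the plays so far. The remaining cards are **unseen**. A **history** $h\in\mathcal H_S$ is an assignment of the unseen cards to the hands and the stock under which all plays in $S$ were legal. Let $\ell_t(h)$ be the number of legal cards at the $t$-th play. Under **uniform play**, the **joint range** is

$$P(h\mid S)\ \propto\ \prod_t \frac1{\ell_t(h)}.\tag{1}$$

The **suit length matrix** $A=(a_{ij})$ of $h$ counts the unseen cards of suit $j$ held by player $i$. A stock contributes one more row. The number of assignments with matrix $A$ is proportional to $\prod_{i,j}1/a_{ij}!$.

### 2.3 Inference, Sampling, and Earlier Lower Bounds

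Sampling deals is central to programs for Bridge and Skat (Ginsberg, 2001; Buro et al., 2009), and Rebstock et al. (2019) weight deals by a policy's action probabilities. The closest work is Solinas et al. (2023). Their lower bound concerns construction in a game designed to emit 3-SAT clauses, and they give no lower bound for TTCGs. Bonnet et al. (2013) prove PSPACE-completeness of optimal play in TTCGs with all cards visible, where inference plays no part.

Jerrum et al. (1986) separated construction from generation by amplifying the weight of solutions to a hard problem, and our reductions follow that plan. The concave costs we use resemble those of minimum-entropy set cover (Halperin and Karp, 2005). Our contribution is to obtain such weights from the counts in (1) alone.

One of our upper bounds rests on the following recent result. Related results for unweighted tables appear in OpenAI (2026).

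**Weighted tables** (Chen and Liu, 2026, Corollary C.21). *Suppose each cell of a matrix has an explicitly listed nonzero sequence $w_{ij}(0),\dots,w_{ij}(u_{ij})$ of nonnegative rationals that is log-concave and has interval support. There is a fully polynomial randomized approximation scheme for $\sum_A\prod_{i,j}w_{ij}(a_{ij})$, summed over integer matrices with given row and column sums and $0\le a_{ij}\le u_{ij}$.*

## 3 History Generation in Public Belief States

An instance consists of the deck, the number of players, the hand size, and a public state with $\mathcal H_S\neq\emptyset$. We measure running time in terms of $D$ and distance in total variation.

**Definition 1.** Generation is **easy** if $P(\cdot\mid S)$ can be sampled within distance $\varepsilon$ in time polynomial in $D$ and $1/\varepsilon$. It is **hard** if a randomized polynomial-time algorithm for either of these tasks would imply NP = RP:

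1. sampling $P(\cdot\mid S)$ within distance $0.99$;
2. estimating, within $1/10$ and with success probability $2/3$, the probability that a given player holds a given unseen card.

**Definition 2.** A public state is **unconstrained** if every assignment of the unseen cards with the correct hand sizes belongs to $\mathcal H_S$.

## 4 Complexity of Generating Histories

Our main result is the following classification. Proofs appear in the supplementary material.

**Theorem 1.** *Under uniform play, with the number of ranks part of the input, generation has the following complexity.*

| Rule set | Any fixed $N$ | Any fixed $m\ge0$, unbounded $N$ | Unbounded $N$ and $m$ |
|---|---|---|---|
| $\emptyset$ or $\{\mathsf T\}$ | easy | easy | easy |
| contains $\mathsf B$ or $\mathsf F$, but not $\mathsf H$ | easy | easy | **hard** |
| contains $\mathsf H$ | easy | **hard** | **hard** |

*The hard cases remain hard when all cards are dealt and the public state is unconstrained.*

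### 4.1 Efficient Generation

In the first row, the legal cards always form one suit of the hand or the entire hand. The factors in (1) are log-convex in the suit lengths, but they never outweigh the log-concavity of $1/a_{ij}!$.

**Lemma 1.** *Under uniform play, generation is easy if $\mathcal R\subseteq\{\mathsf T\}$.*

The other easy entries follow by dynamic programming.

**Lemma 2.** *Under uniform play, generation is easy for fixed $N$. If $\mathsf H\notin\mathcal R$, it is also easy for fixed $m$.*

### 4.2 Hardness from Restricted Choice

Each of $\mathsf B$, $\mathsf F$ and $\mathsf H$ supplies further log-convex factors. Beliefs can then favor hands that hold all or none of a group of cards, which lets us encode exact cover.

A **regular instance** consists of triples $X_1,\dots,X_\nu\subseteq[\nu]$, where $3\mid\nu$ and every element lies in exactly three triples. An **exact cover** is a set $J$ of indices whose triples partition $[\nu]$.

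**Lemma 3.** *Suppose $\mathcal R\not\subseteq\{\mathsf T\}$. From a regular instance one can compute, in polynomial time, an unconstrained public state with all cards dealt, a player $i$ for each triple, and a nonempty set $E_j$ of unseen cards for each element, with the following property.*

*If an exact cover exists, then with probability $1-o(1)$ under (1), as $\nu\to\infty$, there is an exact cover $J$ such that each player $i\in J$ holds more than $99\%$ of $E_j$ for every $j\in X_i$.*

*If $\mathsf H\in\mathcal R$, the number of plain suits can be any fixed $m\ge0$.*

For $\mathcal R=\{\mathsf B\}$, everyone follows suit throughout our construction and suit $0$ is never played. It is thus irrelevant whether that suit wins tricks, and the result covers Hearts as well as Spades. A uniformly random pass in Hearts leaves the deal uniform and does not affect the argument.

### 4.3 Two Players and a Simple Heuristic

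The first column of Theorem 1 depends on the policy being uniform. Define the **long-suit policy** as follows. On lead, with probability $1/2$, it chooses uniformly among all cards in its longest suits. In every other situation it plays uniformly. This policy has full support.

**Theorem 2.** *Consider two-player Oh Hell with unbounded numbers of suits and ranks. Let player 1 use the long-suit policy and player 2 play uniformly. Unless NP = RP, no polynomial-time algorithm samples the joint range within distance $0.99$, even on unconstrained public states.*

## 5 Mixing Time of the TTCG Gibbs Sampler

Lemma 1 leaves open whether the TTCG Gibbs sampler mixes rapidly in Oh Hell under uniform play.

A **swap** moves one unit within a row of the suit length matrix. The sampler's RingSwap procedure forms neighboring matrices by making swaps in up to $N$ distinct rows so that the column sums are restored. Let $\Omega_h$ be the set of histories whose matrices neighbor that of $h$. The sampler proposes $h'$ uniformly from $\Omega_h$ and accepts it with probability

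$$\min\left\{1,\ \frac{P(h'\mid S)\,|\Omega_h|}{P(h\mid S)\,|\Omega_{h'}|}\right\}.$$

We use two properties of RingSwap. Every feasible ring of swaps through distinct rows and columns gives a neighbor, and no neighbor changes a row by more than one swap. Part (a) below needs only the first.

**Theorem 3.** *Assume uniform play.*

*(a) For every $d\ge5$, there is an Oh Hell public state with $d$ players, $O(d^3)$ cards and $d!$ histories on which the sampler is at distance more than $1/2$ from the joint range after any $t\le(d-1)!/20$ transitions. This holds for every initial history, and for a uniformly random one.*

*(b) Deal $d\ge2$ suits of $k\ge2$ ranks to $d$ players, and consider the public state before the first lead. From a deal in which each player holds an entire suit, the sampler moves with probability at most $4d/(k-1)^d$.*

By (a), the burn-in can be within a factor $20d$ of the number of histories to be enumerated. The deal in (b) is a valid output of the maximum flow construction. Started there with four players and 52 cards, the sampler has still not moved after 20 transitions with probability above $98\%$.

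## 6 Discussion and Conclusions

Efficient construction and a correct stationary distribution do not yield efficient generation in trick-taking games. For fourteen of the sixteen rule sets, no sampler has a general polynomial guarantee under uniform play unless NP = RP. In Oh Hell such a sampler exists, but the TTCG Gibbs sampler is not one.

The hard public states are legal but improbable, and our reductions use decks of large polynomial size. They do not contradict the experiments of Solinas et al., which use small decks and random initial histories. We leave open the complexity of generation when the public state is itself drawn from uniform play.

## References

- É. Bonnet, F. Jamain, A. Saffidine. On the complexity of trick-taking card games. IJCAI, 2013.
- M. Buro, J. Long, T. Furtak, N. Sturtevant. Improving state evaluation, inference, and search in trick-based card games. IJCAI, 2009.
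- X. Chen, K. Liu. An FPRAS for counting common bases of two matroids. arXiv:2610.06724, 2026.
- M. Garey, D. Johnson. *Computers and Intractability*. Freeman, 1979.
- M. Ginsberg. GIB: Imperfect information in a computationally challenging game. JAIR 14, 2001.
- T. Gonzalez. Clustering to minimize the maximum intercluster distance. Theor. Comput. Sci. 38, 1985.
- E. Halperin, R. Karp. The minimum-entropy set cover problem. Theor. Comput. Sci. 348, 2005.
- M. Jerrum, L. Valiant, V. Vazirani. Random generation of combinatorial structures from a uniform distribution. Theor. Comput. Sci. 43, 1986.
- OpenAI. An FPRAS for cell-bounded contingency tables. Preprint, github.com/openai/math, 2026.
- D. Parlett. *The Penguin Book of Card Games*. Penguin, 2008.
- D. Rebstock, C. Solinas, M. Buro, N. Sturtevant. Policy based inference in trick-taking card games. arXiv:1905.10911, 2019.
- C. Solinas, D. Rebstock, N. Sturtevant, M. Buro. History filtering in imperfect information games: Algorithms and complexity. NeurIPS, 2023.

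## 7 Supplementary Material

### Conventions

We discard factors of (1) that do not depend on the history. We write $W(A)$ for the resulting total weight of the histories with matrix $A$. The symbol $C$ denotes a quantity independent of the history, and constants in $O(\cdot)$ are absolute.

A **full trick** is one in which everyone plays the suit led. Without $\mathsf H$, a sequence of full tricks can have any prescribed leaders: give the highest card of each trick to the next leader.

We use two elementary facts.

**(F1)** *If $y_1\ge\dots\ge y_K\ge0$, the sum over any residue class of indices modulo $p$ is within $y_1$ of $\frac1p\sum_ry_r$.* Indeed, the class sums satisfy $s_1\ge\dots\ge s_p\ge s_1-y_1$.

**(F2)** *For integers $x\ge0$ and $K\ge\max(1,x^2)$,*

$$\prod_{r=1}^K\Big(1+\frac xr\Big)=\binom{K+x}{x}=\frac{K^x}{x!}\prod_{u=1}^x\Big(1+\frac uK\Big)=\frac{K^x}{x!}\,e^{O(1)}.$$

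### Proofs of Theorems

**Lemma 1.** *Under uniform play, generation is easy if $\mathcal R\subseteq\{\mathsf T\}$.*

*Proof.* Failing to follow suit $j$ forces $a_{ij}=0$. Under $\mathsf T$, discarding a plain card also forces $a_{i0}=0$. These are the only legality constraints on the unseen cards.

Suppose player $i$ plays a card of suit $j$, either following suit or trumping under $\mathsf T$. Then $\ell_t=a_{ij}+r$, where $r$ counts the cards of suit $j$ that $i$ plays in $S$ from this play onward. At every other play, $\ell_t$ is the hand size.

For fixed $(i,j)$ the values of $r$ are distinct, so they form a set $Q_{ij}\subseteq[n]$. For the stock, put $Q_{ij}=\emptyset$. Then $W(A)\propto\prod_{i,j}w_{ij}(a_{ij})$, where

$$w_{ij}(a)=\frac1{a!}\prod_{r\in Q_{ij}}\frac1{a+r}=\frac1{(a+n)!}\prod_{r\in[n]\setminus Q_{ij}}(a+r),$$

with support restricted to $\{0\}$ in the forced cells. Every factor on the right is log-concave, so the result of Chen and Liu applies.

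Fixing an entry preserves its hypotheses. We can therefore sample $A$ entry by entry from approximate conditional probabilities (Jerrum et al., 1986). Given $A$, distribute the unseen cards of each suit uniformly. ∎

**Lemma 2.** *Under uniform play, generation is easy for fixed $N$, and for fixed $m$ if $\mathsf H\notin\mathcal R$.*

*Proof.* Consider a play by $i$ to a trick in suit $j$. Its legality and the count $\ell_t$ depend on the history only through $a_{i0}$, $a_{ij}$, and the number of $i$'s unseen cards of suit $j$ above one publicly known rank.

Assign the unseen cards suit by suit, beginning with trumps, and from high to low within each suit. Maintain four vectors indexed by players:

- the trump column of $A$;
- the current suit's column, chosen when the suit starts and checked when it ends;
- the numbers of cards assigned so far in this suit;
- the numbers assigned so far in total, checked against the hand sizes at the end.

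Each factor of (1) and each legality test can be applied when the scan passes the relevant rank. Histories thus correspond to weighted paths in a layered graph of size $D^{O(N)}$. Summing path weights and tracing back gives a sample.

Without $\mathsf H$, all factors for player $i$ depend only on row $i$. Process the rows in order, keeping their running sum and including the factors $1/a_{ij}!$. This graph has size $D^{O(m+1)}$. ∎

**Lemma 3.** *If $\mathcal R\not\subseteq\{\mathsf T\}$, exact covers can be encoded in unconstrained public states as stated in Section 4.2.*

*Proof.* Assume $\nu$ is large. All parameters below are polynomial in $\nu$. Call a card of $E_j$ **misplaced** unless its holder is a player $i\in[\nu]$ with $j\in X_i$. Let $v$ be the number of misplaced cards.

**Case 1: $\mathsf H\in\mathcal R$.** Take $N=\nu$ players, each with three unseen cards. All unseen cards are trumps. The highest $\nu$ of them are $e_1>\dots>e_\nu$, and $E_j=\{e_j\}$. Let $b_i(x)$ count the cards among $e_1,\dots,e_x$ held by $i$.

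Every trick is full, and its cards are played in increasing order. Each play therefore heads the trick, whatever the unseen cards are, and the lead moves back one seat after each trick.

Played trumps lie in the *top zone* above all unseen cards, in the *bottom zone* below them all, or in *gap $x$*, between $e_x$ and the next lower unseen card. There are three kinds of trump trick.

- An **idle trick** uses only bottom cards.
- A **top trick** uses only top cards.
- A **probe $(i,x)$** consists of $N-2$ bottom cards followed by two cards from gap $x$. Player $i$ plays last.

Fewer than $N$ idle tricks before a probe bring $i$ into last position.

Put $L=\nu^2$ and $\rho=9\nu^4$. For $x\in[\nu]$ define

$$\phi_i(x)=\nu+1-x+\mathbf 1[x\notin X_i],\qquad c_{ix}=\phi_i(x)-\phi_i(x+1),$$

where $\phi_i(\nu+1)=0$. Then $c_{ix}\in\{0,1,2\}$. The trump tricks come in three stages.

1. For $x=1,\dots,\nu$ in order, and for each $i$, play $c_{ix}L\rho$ probes $(i,x)$.
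2. Play $\rho-1$ top tricks.
3. For each $i$, play $L$ probes $(i,\nu)$.

Rank the gap cards of later probes below those of earlier probes. This is possible because $x$ never decreases.

The total number $n$ of trumps is a multiple of $N$. Before stage 1, play out all $m$ plain suits in full tricks. These contribute constants, because all suit lengths and all plain cards are determined by $S$. Afterwards every hand contains only trumps, so $\mathsf T$, $\mathsf B$ and $\mathsf F$ have no effect. The state is unconstrained.

A player who leads or faces a bottom card may play all three unseen cards. A player facing a top card may play none of them. Hence only the last play of a probe has a count that depends on the history.

At that play the legal cards are the card played, the player's remaining top cards, and $b_i(x)$ unseen cards. The count is $\rho+b_i(x)$ in stage 1 and $1+b_i(\nu)$ in stage 3. Therefore

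$$P(h\mid S)\propto\prod_{i,x}\Big(1+\frac{b_i(x)}\rho\Big)^{-c_{ix}L\rho}\ \prod_i\big(1+b_i(\nu)\big)^{-L}.$$

For $0\le b\le3$ we have $|\rho\ln(1+b/\rho)-b|\le9/(2\rho)$. Replacing $\rho\ln(1+b/\rho)$ by $b$ thus changes the logarithm of the product by at most $1$. Telescoping gives $\sum_{i,x}c_{ix}b_i(x)=\nu(\nu+1)/2+v$. Since $\sum_ib_i(\nu)=\nu$, we obtain

$$\ln P(h\mid S)=C-Lv-L\sum_i\Big(\ln(1+b_i(\nu))-\frac{b_i(\nu)}3\ln4\Big)+O(1).$$

Each summand is zero if $b_i(\nu)\in\{0,3\}$ and exceeds $1/6$ otherwise. Histories with $v=0$ and all summands zero display an exact cover, and such a history exists if a cover does. There are at most $\nu^{3\nu}$ histories, so all others have total probability at most $\nu^{3\nu}e^{-\nu^2/6+O(1)}=o(1)$.

**A block of tricks for Cases 2 and 3.** From now on $\mathsf H\notin\mathcal R$. Use players $0,1,\dots,\nu$, and set

$$N=\nu+1,\quad q=N\nu^3,\quad R_0=(\nu q)^2,\quad\lambda=30R_0,\quad R=\lambda^3R_0,\quad n=NR+q.$$

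For $j\in[\nu]$, suit $j$ has $q$ unseen cards, which form $E_j$. There are also $M$ **auxiliary** plain suits with no unseen cards, where $M$ depends on the case. Write $z_i=a_{i0}$ and $b_i=\sum_{j\in[\nu]}a_{ij}$. The number of suit length matrices is at most

$$(q+1)^{N\nu}=e^{O(\nu^2\log\nu)}.\tag2$$

The **steering block** consists of $R$ full tricks in each suit $j\in[\nu]$. Number the tricks of each suit $r=R,\dots,1$ in order of play. For $r>R_0$, the three players whose triples contain $j$ lead in rotation. For $r\le R_0$, player $0$ leads.

Let $f_{ij}(x)$ be the product of $(1+x/r)^{-1}$ over the tricks $r$ of suit $j$ that player $i$ does not lead. For integers $0\le x\le\nu q$,

$$f_{ij}(x)=x!\,R^{-x}e^{O(1)}\cdot\begin{cases}\lambda^x& i\ge1,\ j\in X_i,\\ 1& i\ge1,\ j\notin X_i,\\ \binom{R_0+x}{x}& i=0.\end{cases}\tag3$$

To see this, apply (F2) to all $R$ tricks and then cancel the factors of the tricks that $i$ leads. In the first line, (F2) gives $\prod_{R_0<r\le R}(1+x/r)=\lambda^{3x}e^{O(1)}$. By (F1), each of the three leaders receives a third of its logarithm, up to $O(1)$.

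**Case 2: $\mathsf B\in\mathcal R$ and $\mathsf F,\mathsf H\notin\mathcal R$.** Leave all $n$ trumps unseen. Each player then has $k=(n+\nu q)/N=R+q$ unseen cards.

Take $M=\nu^2q$. Play the steering block, and then play out the auxiliary suits in full tricks. There are at least $MR$ auxiliary tricks. Players $1,\dots,\nu$ lead the last $R_0$ of them in rotation, and player $0$ leads the others. Every lead is plain and everyone follows suit, so the state is unconstrained, with or without $\mathsf T$.

Following suit in the steering block contributes $\prod_{i,j}f_{ij}(a_{ij})$. Following an auxiliary suit contributes a constant. A lead by $i$ contributes $(1+b_i/s)^{-1}$, where $s$ counts the tricks from the present one to the end of $S$. We collect the terms of $\ln W(A)$.

*Trump lengths.* Since $b_i^2\le k$, we have $-\ln z_i!=-\ln k!+b_i\ln k+O(1)$. As $\sum_ib_i=\nu q$, these terms sum to $C+O(\nu)$.

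*Plain suit lengths and following.* The factorials in (3) cancel the factors $1/a_{ij}!$. What remains is

$$C-v\ln\lambda+\sum_{j\in[\nu]}\ln\binom{R_0+a_{0j}}{a_{0j}}+O(\nu^2).$$

The sum lies between $0$ and $b_0\ln(R_0+1)$.

*Steering leads.* There are $\nu R$ of them, and each has $b_i/s\le\nu q/(MR)$. Their total is $O(1)$.

*Auxiliary leads by player 0.* Their total is nonpositive, and is zero if $b_0=0$.

*The last $R_0$ leads.* Put $\psi(b)=b\ln(b/(3q))$, with $\psi(0)=0$, and $\kappa=\nu^{-1}\ln(eR_0/(3q))\in[0,1]$. By (F1), (F2) and Stirling's formula, player $i\ge1$ contributes

$$-\frac1\nu\ln\binom{R_0+b_i}{b_i}+O(\log\nu)=\frac{\psi(b_i)}\nu-\kappa b_i+O(\log\nu).$$

The terms $-\kappa b_i$ sum to $C+\kappa b_0$.

Now $b_0\le v$ and $\ln\lambda\ge\ln(R_0+1)+3$. Combining the five contributions gives

$$\ln W(A)\le C-2v+\frac1\nu\sum_{i\ge1}\psi(b_i)+O(\nu^2),\tag4$$

with equality up to $O(\nu^2)$ when $v=0$. Given an exact cover, assign each $E_j$ entirely to the player who covers $j$, and fill the hands with trumps. This matrix has $v=0$ and $b_i\in\{0,3q\}$, so its log weight is $C+O(\nu^2)$ with the same $C$.

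For a general matrix, let $g_i=\sum_{j\in X_i}a_{ij}\le3q$. Since $\psi'\le\nu$ on $(0,\nu q]$, we have $\psi(b_i)\le\psi(g_i)+\nu(b_i-g_i)$. The inequality $\ln y\le y-1$ gives

$$\psi(g_i)\le-\frac{g_i(3q-g_i)}{3q}\le-\tfrac12\min(g_i,3q-g_i).$$

As $\sum_{i\ge1}(b_i-g_i)\le v$, inequality (4) implies

$$\ln W(A)\le C-v-\frac1{2\nu}\sum_{i\ge1}\min(g_i,3q-g_i)+O(\nu^2).$$

By (2), the matrices in which $v$ or one of these minima is at least $q/100$ have total probability at most $\exp(-q/(200\nu)+O(\nu^2\log\nu))=o(1)$.

For any other matrix, let $J=\{i:g_i>3q-q/100\}$. Each $i\in J$ holds more than $0.99q$ cards of $E_j$ for each $j\in X_i$, so these triples are disjoint. If some $j$ were uncovered, $E_j$ would have fewer than $3q/100+v<q$ cards. Thus $J$ is the required exact cover.

(In Hearts, a designated lowest card must open play. Make it the first card of the steering block, whose first leader need not win the trick. This removes one steering lead factor and changes no estimate.)

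**Case 3: $\mathsf F\in\mathcal R$ and $\mathsf H\notin\mathcal R$.** Give each player $k=3q$ unseen cards. Then $Nk-\nu q=(2\nu/3+1)k$ trumps are unseen, and the number of played trumps is a positive multiple of $N$. Take $M=k\nu^3R$ and play three stages.

1. Player $0$ leads the first auxiliary suit, player $1$ trumps, and the others follow suit. Player $1$ leads the same suit and all others trump, with player $0$ winning. These two tricks use $N$ auxiliary cards and $N$ trumps.
2. Player $0$ leads full tricks that use up the other played trumps, and then all remaining auxiliary cards.
3. Play the steering block.

Rule $\mathsf F$ makes stage 1 legal for every assignment, and that stage breaks trumps. The state is therefore unconstrained, with or without $\mathsf T$ and $\mathsf B$. Stage 1 contributes a factor $e^{O(\nu\log\nu)}$, and all later leads contribute constants. Stage 3 contributes $\prod_{i,j}f_{ij}(a_{ij}+z_i)$.

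In stage 2, a follower has $z_i+r$ legal cards, where $r$ counts the remaining tricks in the current suit, including the present one. This stage contributes $\exp(-\sum_{i\ge1}\gamma(z_i))$, where

$$\gamma(z)=\sum_{r\in Q}\ln(1+z/r)$$

and $Q$ is a multiset of positive integers containing $1$ at least $M$ times.

Call a history **pure** if $z_0=k$ and every $z_i$ is $0$ or $k$. Pure histories exist because $3\mid\nu$. We first show that they carry almost all the probability.

The concave function $\ln(1+z)-(z/k)\ln(1+k)$ is at least $1/k$ at $z=1$ and $z=k-1$, and hence between them. The other terms of $\gamma$ also lie above their chords, so

$$\gamma(z)\ge\frac zk\gamma(k)+\frac Mk\,\mathbf 1[0<z<k]\qquad(z=0,\dots,k).$$

Moreover, $\sum_{i\ge1}z_i=2\nu k/3+(k-z_0)$ and $\gamma(k)\ge M$. Consequently $\sum_{i\ge1}\gamma(z_i)$ equals $(2\nu/3)\gamma(k)$ for pure histories, and is larger by at least $M/k=\nu^3R$ for all others.

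Stages 1 and 3 contain $O(\nu^2R)$ plays, each with $1\le\ell_t\le D$. There are at most $N^{Nk}$ histories. The impure ones therefore have total probability at most $\exp(-\nu^3R+O(\nu^2R\log\nu))=o(1)$.

In a pure history, a set $J\subseteq[\nu]$ of $\nu/3$ players holds all unseen plain cards. The factor $\prod_i1/z_i!$ and player $0$'s steering factor are the same for all pure matrices. By (3):

- each $i\in[\nu]\setminus J$ contributes $\prod_jf_{ij}(k)=(k!\,R^{-k})^\nu\lambda^{3k}e^{O(\nu)}$;
- each $i\in J$ contributes $\prod_jf_{ij}(a_{ij})/a_{ij}!=R^{-k}\lambda^{g_i}e^{O(\nu)}$, where $g_i=\sum_{j\in X_i}a_{ij}$.

Since $\sum_{i\in J}g_i=\nu q-v$, pure matrices satisfy

$$\ln W(A)=C-v\ln\lambda+O(\nu^2).$$

An exact cover gives a pure matrix with $v=0$. By (2), with probability $1-o(1)$ the history is pure and $v<q/100$. In that event $J$ covers every element, because an uncovered element would give $v\ge q$. Having $\nu/3$ triples, $J$ is an exact cover. Every card of $E_j$ outside the covering player's hand is misplaced, so that player holds more than $99\%$ of $E_j$. ∎

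**Theorem 1.** *The classification in Section 4 holds.*

*Proof.* Lemmas 1 and 2 give the easy entries.

Exact cover by triples is NP-complete when each element lies in at most three triples (Garey and Johnson, 1979, problem SP2). We make an instance regular by the padding of Gonzalez (1985). List each element once for each missing occurrence. The length of this list is a multiple of three. For each consecutive group $x_1,x_2,x_3$, add new elements $y_1,y_2,y_3$ and the triples

$$\{y_1,y_2,y_3\},\quad\{x_1,y_2,y_3\},\quad\{y_1,x_2,y_3\},\quad\{y_1,y_2,x_3\}.$$

These intersect pairwise, so every exact cover uses the first and none of the others. Exact covers of the two instances therefore correspond.

Suppose a sampler has error at most $0.99$. Run it on the state from Lemma 3, and test whether the players who hold more than $99\%$ of each of their three sets form an exact cover. On solvable instances this succeeds with probability at least $0.01-o(1)$. On other instances it never succeeds. Repetition gives NP = RP.

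Suppose instead that card locations can be estimated within $1/10$. Take medians so that all estimates below are accurate with high probability. For a solvable instance, choose an original element $j$, and let $p_i$ be the expected fraction of $E_j$ held by player $i$. Averaging over the cards of $E_j$ estimates $p_i$ within $1/10$.

Consider the three triples containing $j$. By Lemma 3, those that belong to some exact cover have total $p_i$ at least $0.98$. One of them has $p_i>0.32$, while any other triple has $p_i\le0.02$. The largest estimate therefore identifies a triple in an exact cover, and this must be an original triple.

Select that triple, delete its elements and all triples meeting it from the original instance, pad again, and repeat. Solve instances of bounded size directly, and verify the final cover. Again NP = RP. ∎

**Theorem 2.** *With one long-suit player and one uniform player, the joint range in Oh Hell cannot be sampled within distance $0.99$ in polynomial time unless NP = RP.*

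*Proof.* It is NP-complete to decide whether a graph $([\nu],E)$ with $\nu$ even has a clique of size $\nu/2$. Assume $\nu$ is large and $E\ne\emptyset$, and put $R=2\nu^3|E|$.

Use suits $0,\dots,\nu$ with $2R+1$ ranks. Turn up one trump and deal all other cards. We play $R$ full tricks in each suit, leaving one unseen card per plain suit. The state is unconstrained. A history is the set $U$ of the $\nu/2$ suits whose unseen cards belong to player 2.

Cycle through the edges $\nu^3$ times. The round for edge $\{j,j'\}$ uses two tricks of every suit:

1. Player 2 leads twice in each plain suit other than $j$ and $j'$.
2. Player 1 leads a trump.
3. Player 2 leads once in trumps and twice in each of $j$ and $j'$.

Player 1 follows in every plain trick. This contributes $\prod_{r=1}^R r/(r+1)=1/(R+1)$ for each suit outside $U$, which is constant overall. Following in trumps and player 2's leads also contribute constants.

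Suppose a round starts with $r$ tricks remaining in each suit. At step 2, player 1 has $r$ trumps, either $r$ or $r+1$ cards in each of $j$ and $j'$, and at most $r-1$ cards in every other suit. The hand size is $s=(\nu+1)r-(3\nu/2-4)\ge3r$.

Trumps are a longest suit exactly when $j,j'\in U$, and then the longest suits contain $3r$ cards. The observed lead thus has probability

$$\frac1{2s}\Big(1+\frac s{3r}\,\mathbf 1[j,j'\in U]\Big).$$

The numbers $\ln(1+s/(3r))$ decrease from round to round and lie between $\ln2$ and $\ln(\nu+1)$. By (F1), their sum over the rounds of any one edge is $y+O(\log\nu)$, for a common value $y\ge\nu^3\ln2$. If $e(U)$ counts the edges inside $U$, then

$$\ln P(U\mid S)=C+y\,e(U)+O(\nu^2\log\nu).$$

There are at most $2^\nu$ histories. If a clique of size $\nu/2$ exists, $U$ is therefore one with probability $1-o(1)$. Sampling and checking $U$ gives NP = RP. ∎

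**Theorem 3.** *Under uniform play, the TTCG Gibbs sampler satisfies the bounds (a) and (b) of Section 5.*

*Proof.* (a) Put $R=44d$. Use suits $0,\dots,d$ with $dR+1$ ranks, turn up one trump, and deal the rest. Play $R$ full tricks in each suit. For $1\le j\le d-3$, player $j$ leads all tricks of suit $j$. Player $d$ leads all other tricks.

Each player and each plain suit now has one unseen card, and all $d!$ assignments are legal. A plain suit contributes a factor $1$ if its unseen card belongs to its leader, and $1/(R+1)$ otherwise. At least two of the last three suits always incur the latter factor.

Call a history *heavy* if each suit $1\le j\le d-3$ goes to player $j$. There are six heavy histories, all of the same weight, which we normalize to $1$. The number of histories in which exactly $u\ge1$ of these suits go elsewhere is at most

$$\binom{d-3}u(u+3)!\le6d^u\binom{u+3}3\le6(4d)^u.$$

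Each has weight at most $(R+1)^{-u}$, so their total weight is at most $6\sum_{u\ge1}11^{-u}=0.6$. Each heavy history therefore has probability at least $1/6.6$.

Every history has at least $(d-1)!$ neighbors, one for each cyclic exchange among all $d$ players. A specified history is thus proposed with probability at most $1/(d-1)!$ per transition.

From any fixed start, choose five heavy histories different from it. Their probability under the joint range exceeds $3/4$. The chain reaches one of them by time $t$ with probability at most $5t/(d-1)!\le1/4$.

From a uniform start, the chain is at a heavy history at time $t$ with probability at most $6/d!+6/20\le0.35$. The joint range gives these histories probability above $0.9$.

(b) Before the first lead the joint range is uniform. Index players and suits so that the initial matrix is $kI$. Let $w(A)$ count the deals with matrix $A$, and let $Z(A)$ be the sum of $w$ over the neighbors of $A$. Note that $w(kI)=1$.

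Every neighbor of $kI$ has the form $A_\sigma=(k-1)I+P_\sigma$ for a permutation matrix $P_\sigma$. The probability of moving is therefore at most

$$\sum_\sigma\frac{w(A_\sigma)}{Z(kI)}\cdot\frac{Z(kI)}{Z(A_\sigma)}=\sum_\sigma\frac{w(A_\sigma)}{Z(A_\sigma)}.$$

For each of the $(d-1)!$ permutations $\tau$ that form a single $d$-cycle, $A_\sigma-I+P_\tau$ is a distinct neighbor of $A_\sigma$, and

$$\frac{w(A_\sigma-I+P_\tau)}{w(A_\sigma)}\ge(k-1)^d\,2^{-|\{i:\tau(i)=\sigma(i)\}|}.$$

The mean number of agreements between $\tau$ and $\sigma$ is at most $d/(d-1)\le2$. Jensen's inequality gives $Z(A_\sigma)\ge w(A_\sigma)\,(d-1)!\,(k-1)^d/4$. Summing over the $d!$ permutations $\sigma$ yields the bound $4d/(k-1)^d$. ∎
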